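# A Direct Convergence Proof for Actor-Critic with Online Feature Adaptation

Claude

*Autonomous unpublished manuscript*

Prabuchandran, Bhatnagar, and Borkar [2016] proposed an average cost actor-critic algorithm whose features move on a Grassmann manifold. Their main theorem asserts almost sure convergence of the policy parameter to the Kuhn-Tucker set. We show that this statement is false as printed: on a three-state problem, the algorithm can move from the best policy to the worst. The cause is one reused cost sample. With that sample corrected, and with the conditions behind the original argument made explicit, we give an elementary proof of the theorem. A single quadratic Lyapunov function handles both timescales of the critic. The proof uses no limiting differential equation and no theorem on stochastic approximation.

**Key Words and Phrases:** Markov decision processes, actor-critic algorithms, feature adaptation, residual gradient, Lyapunov function

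## 1. INTRODUCTION

We first recall the algorithm and the result at issue.

### 1.1. RL Preliminaries

An actor-critic method controls a Markov decision process (MDP) from simulated transitions. The critic estimates the value function of the current policy, and the actor uses this estimate to improve the policy. A linear critic has the form $V=\Phi r$, so its accuracy is limited by the feature matrix $\Phi$.

Prabuchandran et al. [2016], henceforth PBB, therefore learn $\Phi$ too. They update the weights $r$ on a fast timescale, the features on a medium one, and the policy on a slow one. Their main result, Theorem 5.13, states that the policy parameter converges almost surely to the Kuhn-Tucker set of the average cost. Their argument passes through five limiting ordinary differential equations (ODEs) and invokes theorems of Borkar [2008] and Kushner and Clark [1978].

### 1.2. Our Contributions

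Our proof follows the product $V=\Phi r$. The weight update moves $V$ within the range of $\Phi$, and the feature update moves it in the orthogonal complement. Together they decrease one explicit quadratic function. We therefore need neither the optimal weights for given features, nor gradient flows on the Grassmannian, nor convergence of the average cost estimate. The proof consists of one averaging lemma and three one-step inequalities, for stability, the critic, and the actor.

**We do not prove the literal statement of Theorem 5.13, because it is false** (Section 6). Our Theorem 5.6 reaches its intended conclusion for the same MDPs, continuously differentiable policies, and step sizes, with the following differences.

1. The second simulated transition is charged its own cost. This changes nothing when costs depend only on the state. We also correct a sign in the definition of the limit set.
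2. Two premises of PBB's argument become explicit hypotheses. Their Assumption 4 must hold at limit points of the features. The features must also avoid the maxima of the Bellman error, which PBB take for granted in their Remark 5.12.
3. We state the customary conditions for projected gradient schemes: a regular constraint set, and stationary values that contain no interval. PBB omit these by quoting a result (their Theorem 5.10) that gives convergence to equilibria for every continuous vector field. In that form the result fails, as a rotation field on a disc shows.

We prove that the corrections in item 1 are needed. We do not claim this for items 2 and 3. All comparisons are with the published article; we have not seen its online appendix.

### 1.3. Related Work

The feature search originates in Bhatnagar et al. [2013] and builds on the two-sample residual gradient of Baird [1995]. We know of no later proof of PBB's theorem. Deb and Bhatnagar [2021] treat any number of timescales with martingale noise, and Mahadevan et al. [2026] treat two timescales with Markov noise. Both require unique globally stable equilibria, which this algorithm lacks. Both use running maxima to prove stability, as we do.

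Our other tools also have precedents. Composite Lyapunov functions for separated timescales appear in Saberi and Khalil [1984]. Vidyasagar [2026], the closest work in method, applies them to exponentially stable two-timescale schemes. Our averaging lemma is the Poisson equation decomposition of Métivier and Priouret [1984], weighted by step sizes as in the perturbed test functions of Kushner and Yin [2003]. For the actor, we combine the telescoping inequality of projected gradient descent (see Zinkevich [2003]) with a level-crossing argument in the style of Nurminskii [1972].

Section 2 fixes the setting, and Section 3 records the gradient identities. Section 4 describes the algorithm. Section 5 contains the proof, Section 6 the counterexample, and Section 7 our conclusions.

## 2. THE MDP FRAMEWORK

The state space $S=\{1,\dots,N\}$ and the action space $A$ are finite. Action $a$ in state $i$ costs $k(i,a)$ and leads to $j$ with probability $p(i,j,a)$. Policies $\pi_\theta(i,a)$ are indexed by $\theta\in\mathbb R^L$. A feature matrix $\Phi$ is $N\times K$, with rows $\phi_i^T$. Let $e$ be the vector of ones. We keep PBB's assumptions and their numbering.

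**Assumption 1.** *For every $\theta$, the state chain on $S$ and the state-action chain on $S\times A$ are irreducible and aperiodic.*

**Assumption 2.** *Each $\pi_\theta(i,a)$ is $C^1$ in $\theta$.*

**Assumptions 3–5.** *Feature matrices have full column rank (3), do not have $e$ in their range (4), and satisfy $\Phi^T\Phi=I$ (5).*

**Assumption 6.** *The deterministic step sizes $a_n,b_n,c_n>0$ are square summable but not summable. Moreover, $b_n/a_n\to0$ and $c_n/b_n\to0$.*

Assumption 1 forces $\pi_\theta>0$, so $\psi_\theta=\nabla\log\pi_\theta$ is continuous. Let $P$, $d$, and $k^\theta$ be the transition matrix, stationary distribution, and mean cost vector under $\pi_\theta$. They are $C^1$ in $\theta$, and so is the average cost $\rho(\theta)=d^Tk^\theta$. Put
$$D=\operatorname{diag}(d),\qquad \Delta=I-P,\qquad \Pi=\Phi\Phi^T .$$

The actor is confined to a compact set $\Theta=\{\theta:q_l(\theta)\le0,\ l=1,\dots,s\}$, where each $q_l$ is $C^1$. Let $\Gamma$ be a nearest-point projection onto $\Theta$. The Kuhn-Tucker set is the set of rest points of the projected gradient flow:
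$$\mathcal K=\{\theta\in\Theta:\ \Gamma(\theta-\eta\nabla\rho(\theta))-\theta=o(\eta)\text{ as }\eta\downarrow0\}.$$
This is how PBB describe their set $\mathcal K^2$, although their displayed formula omits the minus sign. We assume the following throughout.

**(H1)** *Either $\Theta$ is convex, or the gradients of the active constraints are linearly independent at each point of $\Theta$.*

We use only this consequence: uniformly in $x\in\mathbb R^L$ and $\bar\theta\in\Theta$,
$$\langle x-\Gamma x,\ \bar\theta-\Gamma x\rangle\le|x-\Gamma x|\;o(|\bar\theta-\Gamma x|).\tag{1}$$
For convex $\Theta$ the left side is nonpositive. In the other case, the multiplier rule gives $x-\Gamma x=\sum\lambda_l\nabla q_l(\Gamma x)$, summed over active constraints, with $\lambda_l\ge0$. Independence and compactness give $\sum\lambda_l\le C|x-\Gamma x|$. Expanding $q_l(\bar\theta)\le0=q_l(\Gamma x)$ to first order yields (1).

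## 3. GRADIENTS OF THE BELLMAN ERROR AND THE AVERAGE COST

For $\theta\in\Theta$ and $V\in\mathbb R^N$, define
$$z=k^\theta-\rho(\theta)e-\Delta V,\qquad G=z^TDz,\qquad g=\Delta^TDz=-\tfrac12\nabla_VG .$$
Thus $G$ is the mean square Bellman error. By irreducibility, $\Delta$ and $\Delta^TD$ both have kernel $\mathbb Re$. Since $d^Tz=0$, compactness of $\Theta$ gives
$$G\le C|g|^2.\tag{2}$$
Also $z=\Delta(V^\theta-V)$, where $V^\theta$ is the differential value function. Hence $\sqrt G$ is comparable to the distance from $V$ to $V^\theta+\mathbb Re$.

For every fixed $V$ we have $\rho(\theta)=d^T(k^\theta-\Delta V)$. Differentiating, and using $\sum_i\nabla d(i)=0$, gives
$$\sum_{i,a}d(i)\nabla\pi_\theta(i,a)\Big[k(i,a)+\sum_jp(i,j,a)V(j)\Big]=\nabla\rho(\theta)-\sum_iz(i)\nabla d(i).\tag{3}$$
This is the policy gradient theorem [Sutton et al. 2000] with an error term (cf. Bhatnagar et al. [2009]).

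**Definition 3.1.** A pair $(\theta,\Phi)$ is a *trap* if $\Phi^T\Delta^TDk^\theta=0$ and $k^\theta\notin\mathbb Re$.

*Remark 3.2.* Traps are exactly the equilibria that PBB discard in their Remark 5.12. Indeed, let $r^*$ attain $F(\Phi)=\min_rG(\theta,\Phi r)$. There $\Phi^Tg=0$, so the gradient of $F$ is $-2g(r^*)^T$. It vanishes only if $g=0$ or $r^*=0$. In the first case $F=0$. In the second, $F$ takes its largest possible value $G(\theta,0)$. A trap is the second case without the first.

## 4. THE ACTOR-CRITIC ALGORITHM

Fix initial values with $\theta_0\in\Theta$ and $\Phi_0^T\Phi_0=I$. At time $n$, draw two conditionally independent transitions from $X_n$ under $\pi_{\theta_n}$. Their actions and next states are $(Z_n,X_{n+1})$ and $(\tilde Z_n,\tilde X_{n+1})$. With $V_n=\Phi_nr_n$, set
$$\zeta_n=k(X_n,Z_n)-\hat\rho_n+V_n(X_{n+1})-V_n(X_n),$$
$$\tilde\zeta_n=k(X_n,\tilde Z_n)-\hat\rho_n+V_n(\tilde X_{n+1})-V_n(X_n).\tag{4}$$
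Writing $\psi_n=\psi_{\theta_n}(X_n,Z_n)$ and GS for Gram-Schmidt orthonormalization, the updates are
$$\begin{aligned}
\hat\rho_{n+1}&=\hat\rho_n+a_n\big(k(X_n,Z_n)-\hat\rho_n\big),\\
r_{n+1}&=r_n+a_n\zeta_n\big(\phi_{X_n}(n)-\phi_{\tilde X_{n+1}}(n)\big),\\
y_{n+1}(i)&=y_n(i)+a_n1_{\{X_{n+1}=i\}}\big(\zeta_{n+1}-\tilde\zeta_n-y_n(i)\big),\\
\Phi_{n+1}&=\mathrm{GS}\big(\Phi_n+2b_n(I-\Pi_n)y_nr_n^T\big),\\
\theta_{n+1}&=\Gamma(\theta_n-c_n\zeta_n\psi_n).
\end{aligned}$$
The *printed algorithm*, Algorithm 1 of PBB, has $k(X_n,Z_n)$ in place of $k(X_n,\tilde Z_n)$ in (4). It is otherwise identical. In particular, the law of $\tilde X_{n+1}$ is the one specified in their Section 4.1.

Collect the parameters and the samples as
$$w_n=(\theta_n,\hat\rho_n,r_n,\Phi_n,y_n),\qquad \omega_n=(X_n,Z_n,X_{n+1},\tilde Z_n,\tilde X_{n+1},Z_{n+1},X_{n+2}).$$
Let $E_\theta$ denote expectation over such a block $\omega=(X,Z,X',\tilde Z,\tilde X,Z',X'')$ when $X\sim d$ and all actions follow $\pi_\theta$. For fixed $w$, let $\zeta,\tilde\zeta,\zeta'$ be the temporal differences of the transitions $X\to X'$, $X\to\tilde X$, and $X'\to X''$.

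**Lemma 4.1.** *For fixed $w$, with $V=\Phi r$,*
$$E_\theta[\zeta(\phi_X-\phi_{\tilde X})]=\Phi^Tg,\qquad E_\theta\big[1_{\{X'=i\}}(\zeta'-\tilde\zeta-y(i))\big]=(g-Dy)(i),$$
$$E_\theta[\zeta\psi_\theta(X,Z)]=\nabla\rho(\theta)+O(\sqrt G).$$

*Proof.* Put $\bar z=z+(\rho(\theta)-\hat\rho)e$. A temporal difference starting from state $i$ has mean $\bar z(i)$, and $\Delta^TD\bar z=g$. Given $X$, the two transitions out of $X$ are independent. Hence the first expectation is $\Phi^T\Delta^TD\bar z$, and the second is $(D\bar z-P^TD\bar z-Dy)(i)$. The third is the left side of (3), because $\psi_\theta$ has mean zero given $X$. ∎

## 5. CONVERGENCE ANALYSIS

We first remove the noise. We then treat stability, the critic, and the actor in turn. The symbol $\xi_n$ denotes the term of a convergent series, which may change from line to line.

### 5.1. Preliminary Estimates

Let $\mathcal F_n$ be the history just before $Z_n$ and $\tilde Z_n$ are drawn. Then $y_n$ is $\mathcal F_{n+1}$-measurable, and the rest of $w_n$ is $\mathcal F_n$-measurable. Put
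$$U_n=1+|r_n|^2,\qquad R_n=\max_{m\le n}\sqrt{U_m}.$$
Once $a_n\le1$, the updates of $\hat\rho$ and $y$ are convex combinations. Hence, with a deterministic constant $C$,
$$|\hat\rho_n|\le C,\quad |y_n|\le CR_n,\quad |r_{n+1}-r_n|\le Ca_n\sqrt{U_n},\quad |\theta_{n+1}-\theta_n|\le Cc_nR_n.\tag{5}$$

The matrix $J=2b_n(I-\Pi_n)y_nr_n^T$ satisfies $\Phi_n^TJ=0$. So $\Phi_n+J$ has Gram matrix $I+J^TJ$, and GS changes it by $O(|J|^2)$. Therefore
$$\Phi_{n+1}=\Phi_n+J+O(|J|^2),\qquad |\Phi_{n+1}-\Phi_n|\le Cb_nR_n^2.\tag{6}$$
For $|J|$ bounded away from zero, both estimates follow simply from boundedness of orthonormal matrices.

**Lemma 5.1 (Averaging).** *Let $(s_n)\in\ell^2$ be positive and deterministic. Let $h_n$ be $\mathcal F_{n+1}$-measurable real functions of $\omega$. Using the maximum norm, put*
$$B=\sup_nR_n|h_n|+\Big(\sum_n|h_{n+1}-h_n|^2\Big)^{1/2}.$$
*Then $\sum_ns_n\big(h_n(\omega_n)-E_{\theta_n}h_n\big)$ converges almost surely on $\{B<\infty\}$. If $B\le B_0$ surely, the supremum of its absolute partial sums has mean at most $CB_0\|s\|_2$.*

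*Proof.* Replace $h_n$ by $h_{n-1}$, with $h_{-1}=0$. By Cauchy-Schwarz, this changes the series by terms of total absolute value $O(B\|s\|_2)$. It multiplies $B$ by at most a constant. So we may assume that $h_n$ is $\mathcal F_n$-measurable.

Let $f_n(i)$ be the mean of $h_n$ under $E_{\theta_n}$ given $X=i$. Given $\mathcal F_n$, the actual block differs in law only because $Z_{n+1}$ uses $\theta_{n+1}$. Thus (5) gives
$$E[h_n(\omega_n)\mid\mathcal F_n]=f_n(X_n)+O(Bc_n),\qquad |f_{n+1}-f_n|\le|h_{n+1}-h_n|+CBc_n.$$

Put $Q_m(\theta)=P^m-ed^T$. Some fixed power of $P$ has entries bounded below on $\Theta$, so $Q_m$ decays geometrically, uniformly in $\theta$. We have $Q_m=Q_1^m$ for $m\ge1$. Telescoping a difference of powers therefore shows that both the norm and the Lipschitz constant of $Q_m$ are at most $C\lambda^m$, for some $\lambda<1$. Define
$$v_n=\sum_{m\ge0}s_{n+m}Q_m(\theta_n)f_n,\qquad v_n'=\sum_{m\ge0}s_{n+1+m}Q_m(\theta_n)f_n,\qquad t_n=\sum_{m\ge0}\lambda^ms_{n+m}.$$
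Then $\|t\|_2\le C\|s\|_2$ and $s_nQ_0(\theta_n)f_n=v_n-P_nv_n'$, where $P_n$ is $P$ at $\theta_n$. Up to an error $O(Bs_nc_n)$, the $n$th term of the series is therefore the sum of:

- the telescoping term $v_n(X_n)-v_{n+1}(X_{n+1})$, where $|v_n|\le CBt_n$;
- the term $(v_{n+1}-v_n')(X_{n+1})$, bounded by $Ct_{n+1}(|h_{n+1}-h_n|+Bc_n)$;
- the martingale difference $v_n'(X_{n+1})-(P_nv_n')(X_n)$, bounded by $Ct_{n+1}|h_n|$;
- the term $s_n\big(h_n(\omega_n)-E[h_n(\omega_n)\mid\mathcal F_n]\big)$, bounded by $2s_n|h_n|$, which is a martingale difference along even $n$ and along odd $n$.

The errors and the terms of the second kind have absolute sum $O(B\|s\|_2)$. A martingale whose increments have predictable bounds converges almost surely where those bounds are square summable. This proves the first assertion. Doob's $L^2$ inequality gives the second. ∎

If $r_n$ is bounded, then $w_n$ is bounded and $w_{n+1}-w_n=O(a_n)$. On that event the lemma applies to $h_n=H(w_n,\cdot)$, for any fixed $H$ that is Lipschitz on bounded sets.

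**Lemma 5.2.** *Let $W_n\ge0$ with $W_{n+1}-W_n\to0$, and let $s_n>0$ with $\sum s_n=\infty$. Suppose that for each $\eta>0$ there is $\kappa>0$ such that*
$$W_{n+1}\le W_n-\kappa s_n+\xi_n$$
*for all large $n$ with $W_n\ge\eta$. Then $W_n\to0$.*

*Proof.* We have $W_m<\eta$ infinitely often, since otherwise $W_n\to-\infty$. If $m$ is the last such index before $n$, then $W_n\le W_{m+1}+\sum_{m<j<n}\xi_j\le\eta+o(1)$. ∎

### 5.2. Stability and Convergence of the Critic

The two premises on the features are the following properties of a sample path.

**(H2)** *No limit point of $\Phi_n$ has $e$ in its range.*

**(H3)** *No limit point of $(\theta_n,\Phi_n)$ is a trap.*

**Proposition 5.3.** *Almost surely on (H2), $\sup_n|r_n|<\infty$.*

*Proof.* Let $x_n=(I-P_n)V_n$. By independence of the two transitions,
$$E[2r_n^T(r_{n+1}-r_n)\mid\mathcal F_n]=2a_nx_n(X_n)\big(k^{\theta_n}(X_n)-\hat\rho_n-x_n(X_n)\big)\le a_n\big(C_0-x_n(X_n)^2\big).$$
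Use $\log U_{n+1}-\log U_n\le(U_{n+1}-U_n)/U_n$. After division by $U_n$, the martingale differences are $O(a_n)$ and the quadratic terms are $O(a_n^2)$. Hence
$$\log U_{n+1}-\log U_n\le a_n\frac{C_0-x_n(X_n)^2}{U_n}+\xi_n.\tag{7}$$

Put $h_n(\omega)=x_n(X)^2/(U_nR_n^2)$. By (5) and (6), the bounded vector $x_n/\sqrt{U_n}$ has increments $O(a_nR_n^2)$, and $R_n^{-2}$ has increments $O(a_n)$. So $|h_{n+1}-h_n|=O(a_n)$ and $R_n|h_n|=O(1)$. Lemma 5.1 thus applies whether or not $r_n$ is bounded.

By (H2) and compactness, there is $\kappa>0$ with $x_n^TDx_n\ge\kappa|r_n|^2$ for large $n$. Suppose that $R_n\to\infty$. Eventually $R_n^2\ge3C_0/\kappa$, so that $x_n(X_n)^2/U_n\ge(3C_0/\kappa)h_n(\omega_n)$. Inserting this in (7) and averaging gives
$$\log U_{n+1}-\log U_n\le\frac{C_0a_n}{U_n}\Big(1-\frac{3|r_n|^2}{R_n^2}\Big)+\xi_n.$$
For large $n$, the bracket is negative whenever $U_n\ge R_n^2/2$.

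Let $n\to\infty$ through times with $U_n=R_n^2$, and let $m<n$ be the last time with $U_m<U_n/2$. Then $m\to\infty$, and $U_j\ge R_j^2/2$ for $m<j<n$. Therefore
$$\log2\le\log U_n-\log U_m\le O(a_m)+\sum_{m<j<n}\xi_j\to0,$$
a contradiction. ∎

The next proposition is the central step.

**Proposition 5.4.** *Almost surely, if $r_n$ is bounded and (H3) holds, then $G(\theta_n,V_n)\to0$.*

*Proof.* For a small constant $\varepsilon>0$, define
$$u=y-D^{-1}g,\qquad W=G+\varepsilon|u|^2,\qquad \chi^2=|\Pi g|^2+|u|^2.$$
The function $W$ is quadratic in $(V,y)$, with coefficients Lipschitz in $\theta$. With $M=\Delta^TD\Delta$,
$$\nabla_VW=-2g+2\varepsilon MD^{-1}u,\qquad \nabla_yW=2\varepsilon u.$$
By (6),
$$V_{n+1}-V_n=\Phi_n(r_{n+1}-r_n)+2b_n|r_n|^2(I-\Pi_n)y_n+O(a_n^2).$$

Expand $W_{n+1}-W_n$ to first order in $(V,y)$. The change in $\theta$ contributes $O(c_n)$. The second-order terms are $O(a_n^2)$, and so is the effect of evaluating $\zeta_{n+1}$ at $w_n$. By Lemmas 5.1 and 4.1, at the cost of a term $\xi_n$, we may replace the increments of $V$ and $y$ by
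$$a_n\Pi g+2b_n|r|^2(I-\Pi)y\qquad\text{and}\qquad-a_nDu.$$
Here unindexed quantities are evaluated at $w_n$. Now
$$g^T(I-\Pi)y=g^TD^{-1}g+g^Tu-(\Pi g)^Ty=g^TD^{-1}g+O(\chi).$$
Consequently,
$$\begin{aligned}W_{n+1}-W_n={}&-2a_n\big[|\Pi g|^2+\varepsilon u^TDu-\varepsilon u^TD^{-1}M\Pi g\big]\\&-4b_n|r|^2g^TD^{-1}g+O(b_n\chi+c_n)+\xi_n.\end{aligned}$$

Fix $\varepsilon$ so small that the bracket is at least $\kappa\chi^2$ for some $\kappa>0$, uniformly on $\Theta$. We have $O(b_n\chi)\le\kappa a_n\chi^2+O(b_n^2/a_n)$. Both $b_n^2/a_n$ and $c_n$ are $o(b_n)$, and eventually $a_n\ge b_n$. Using (2) and decreasing $\kappa$, we obtain
$$W_{n+1}\le W_n-\kappa b_n\big(\chi^2+|r|^2G\big)+o(b_n)+\xi_n.\tag{8}$$

Consider a limit point of $w_n$ at which $\chi^2+|r|^2G=0$. There $u=0$, $\Phi^Tg=0$, and either $G=0$ or $r=0$. If $r=0$, then $g=\Delta^TDk^\theta$. In that case (H3) forces $k^\theta\in\mathbb Re$, and again $G=0$. So $W=0$ at every such limit point.

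By compactness, for each $\eta>0$, the quantity $\chi^2+|r|^2G$ is bounded away from zero at all large times with $W_n\ge\eta$. Lemma 5.2 and (8) give $W_n\to0$. ∎

### 5.3. Convergence of the Actor

For $T>0$, let $I(n,T)$ be the shortest interval of indices starting at $n$ on which $\sum c_j\ge T$. Almost surely, if $r_n$ is bounded, then for every continuous $H$ and every $T$,
$$\sum_{j\in I(n,T)}c_j\big(H(w_j,\omega_j)-E_{\theta_j}H(w_j,\cdot)\big)\to0.\tag{9}$$
Indeed, Lemma 5.1 gives this simultaneously for the countably many products of a monomial in $w$ and an indicator of one value of $\omega$. Uniform polynomial approximation on a compact set gives the rest.

Fix a path on which $r_n$ is bounded, (9) holds, and $G(\theta_n,V_n)\to0$.

**Lemma 5.5.** *Suppose that $\theta_n\to\theta^*\notin\mathcal K$ along a subsequence. There are $\kappa>0$ and arbitrarily small $T>0$ such that, for all large $n$ in the subsequence,*
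$$\min_{j\in I(n,T)}\rho(\theta_j)\le\rho(\theta^*)-\kappa^2T/4.$$

*Proof.* Let $\gamma=\nabla\rho(\theta^*)$ and $\bar\theta=\Gamma(\theta^*-T\gamma/2)$. Since $\theta^*\notin\mathcal K$, there is $\kappa>0$ with $|\bar\theta-\theta^*|\ge\kappa T$ for arbitrarily small $T$. The point $\bar\theta$ is at least as close to $\theta^*-T\gamma/2$ as $\theta^*$ is, so
$$\kappa^2T^2\le|\bar\theta-\theta^*|^2\le-T\langle\gamma,\bar\theta-\theta^*\rangle.\tag{10}$$
In particular, $\bar\theta$ is within $O(T)$ of $\theta^*$. For large $n$, so are $\theta_j$ and $\theta_{j+1}$ for all $j\in I(n,T)$.

Applying (1) with $x=\theta_j-c_j\zeta_j\psi_j$ gives
$$|\theta_{j+1}-\bar\theta|^2\le|\theta_j-\bar\theta|^2-2c_j\langle\zeta_j\psi_j,\theta_j-\bar\theta\rangle+O(c_j^2)+c_j\,o(T).$$
Sum over $I(n,T)$. By (9) and Lemma 4.1, replacing $\zeta_j\psi_j$ by $\nabla\rho(\theta_j)$ causes an error that vanishes as $n\to\infty$. Replacing $\nabla\rho(\theta_j)$ by $\gamma$ costs $o(T^2)$. Along the subsequence we obtain
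$$\limsup_n\sum_{j\in I(n,T)}c_j\langle\gamma,\theta_j-\theta^*\rangle\le\tfrac12|\bar\theta-\theta^*|^2+T\langle\gamma,\bar\theta-\theta^*\rangle+o(T^2).$$
By (10), the right side is at most $-\kappa^2T^2/2+o(T^2)$. The weights $c_j$ have sum tending to $T$, and $\rho(\theta_j)-\rho(\theta^*)=\langle\gamma,\theta_j-\theta^*\rangle+o(T)$. The claim follows for small $T$. ∎

The last condition concerns the stationary values.

**(H4)** *The set $\rho(\mathcal K)$ has empty interior.*

**Theorem 5.6.** *Run the algorithm of Section 4 under Assumptions 1–6 and (H1). Almost surely on the event that (H2) and (H3) hold:*

1. *all iterates are bounded, and $\operatorname{dist}(V_n,V^{\theta_n}+\mathbb Re)\to0$;*
2. *$\liminf_n\operatorname{dist}(\theta_n,\mathcal K)=0$;*
3. *if (H4) holds, then $\rho(\theta_n)$ converges and $\operatorname{dist}(\theta_n,\mathcal K)\to0$.*

*Proof.* Part 1 follows from Propositions 5.3 and 5.4. By Lemma 5.5, every limit point $\theta^*$ with $\rho(\theta^*)=\liminf\rho(\theta_n)$ lies in $\mathcal K$. This proves part 2 and reduces part 3 to convergence of $\rho(\theta_n)$.

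Suppose that $\rho(\theta_n)$ does not converge. By (H4), choose $\ell<\ell'$ strictly between its lower and upper limits, with $\ell\notin\rho(\mathcal K)$. There are arbitrarily late intervals $[n,m]$ with
$$\rho(\theta_{n-1})<\ell\le\rho(\theta_j)\quad(n\le j\le m),\qquad\rho(\theta_m)>\ell'.$$
Along a subsequence of them, $\theta_n\to\theta^*$ with $\rho(\theta^*)=\ell$, so $\theta^*\notin\mathcal K$. On $I(n,T)$ the cost changes by $O(T)$. Hence $I(n,T)\subset[n,m]$ for small $T$ and large $n$. Lemma 5.5 then gives $j\in[n,m]$ with $\rho(\theta_j)<\ell$, a contradiction. ∎

*Remark 5.7.* Condition (H4) is automatic when the policy and the constraints are $C^L$ and the active gradients are independent. This covers Gibbs policies on boxes and balls. To see it, take $\theta\in\mathcal K$, put $x=\theta-\eta\nabla\rho(\theta)$ in (1), divide by $\eta$, and let $\eta\to0$. This shows that $\theta$ is critical for $\rho$ on its face of $\Theta$. There are finitely many faces. By Sard [1942], a real $C^L$ function on a $C^L$ manifold of dimension at most $L$ has a null set of critical values.

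## 6. A COUNTEREXAMPLE TO THE PRINTED STATEMENT

In the printed algorithm, $\tilde\zeta_n$ and $X_{n+1}$ both depend on $Z_n$. The second identity of Lemma 4.1 then fails, and the resulting bias can hold the features in the wrong place. Estimates (5) and (6) and Lemma 5.1 remain valid, with the same proofs.

**Proposition 6.1.** *There is an instance satisfying Assumptions 1–6, (H1), and (H4), with $\Theta=[0,1]$ and $\mathcal K=\{0\}$, for which the printed algorithm behaves as follows. With probability at least $1/2$, both (H2) and (H3) hold and $\theta_n\to1$.*

*Proof.* **The instance.** Let $S=A=\{1,2,3\}$, and let the next state equal the action. In every state, use the Gibbs policy
$$\mu=\Big(\frac{1-m}2,\frac{1-m}2,m\Big),\qquad m=\frac{\exp\theta}{2+\exp\theta}.$$
On $[0,1]$ we have $m'\ge2/9$. For a constant $\Lambda$ chosen below, let
$$k(i,a)=\alpha(i)+\beta(a),\qquad\alpha=(1,-1,2),\qquad\beta=(-\Lambda,\Lambda,-1).$$
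Then $\rho(\theta)=m$, so $\mathcal K=\{0\}$.

Take $K=1$ and regard $\Phi$ as a unit vector. Put $v=(1,-1,0)/\sqrt2$ and $y^\circ=\sqrt2\Lambda v$. Start from $\theta_0=\hat\rho_0=0$, $r_0=1.4$, $\Phi_0=v$, and $y_0=y^\circ$. For small $\sigma\in(0,1)$, use the step sizes
$$a_n=\sigma(n+1)^{-0.51},\qquad b_n=\sigma(n+1)^{-0.6},\qquad c_n=\sigma(n+1)^{-1}.$$

**Mean increments.** Under $E_\theta$, the states $X,X',\tilde X,X''$ are independent with law $\mu$. Put $x=v^T\Phi$ and $f=\alpha-\beta-V$. Per unit step size, and to first order, the mean increments are
$$r:\ \operatorname{Cov}_\mu(\alpha-V,\Phi),\qquad y(i):\ \mu(i)\big(f(i)-\mu^Tf-y(i)\big),\qquad x:\ 2r\,v^T(I-\Pi)y.$$
Moreover,
$$E[\zeta_n\psi_n\mid\mathcal F_n]=m'(\theta_n)\Big(-1+V_n(3)-\tfrac12V_n(1)-\tfrac12V_n(2)\Big).\tag{11}$$

Consider the region
$$\mathcal B=\{1\le r\le2,\quad|y-y^\circ|_\infty\le9,\quad x\ge1-\delta\}.$$
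At $\Phi=v$, the mean increment of $r$ is $(1-m)(\sqrt2-r)/2$, and the bracket in (11) equals $-1$. By continuity, we can fix $\delta\in(0,1/2)$, independently of $\Lambda$, so that on $\mathcal B$:

- the mean increment of $r$ is positive for $r\le1.3$ and negative for $r\ge1.5$;
- the right side of (11) is at most $-1/9$;
- $\Phi^T\Delta^TDk^\theta=\operatorname{Cov}_\mu(\alpha,\Phi)>0$, so $(\theta,\Phi)$ is not a trap and $\Phi\notin\mathbb Re$.

We have $f=y^\circ+(1,-1,3)-V$ and $\mu^Ty^\circ=0$. Hence $|f(i)-\mu^Tf-y^\circ(i)|\le8$ on $\mathcal B$. So the mean increment of $y(i)$ does not point outward when $|y(i)-y^\circ(i)|\ge8$.

Finally, take $\Lambda=30/\delta$. When $x\le1-\delta/2$, the mean increment of $x$ is at least $2r\big(\sqrt2\Lambda(1-x^2)-9\sqrt3\big)>0$.

Thus each boundary face of $\mathcal B$ has an adjacent strip, of width at least $\delta/2$, in which the relevant mean increment does not point outward. The initial point lies outside all these strips.

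**Confinement.** Let $\tau$ be the first exit time from $\mathcal B$. Then $\{n<\tau\}\in\mathcal F_{n+1}$. Apply Lemma 5.1, with $s_n=a_n$, to the update functions of $r$ and $y(i)$ multiplied by $1_{\{n<\tau\}}$. These functions are bounded, and their increments are $O(a_n)$ apart from one jump. All constants are uniform in $\sigma<1$. The second-order errors before $\tau$ have total size $O(\sigma^2)$.

For each of $r,y(1),y(2),y(3),x$, the largest accumulated deviation from the mean increments up to time $\tau$ therefore has expectation $O(\sigma)$. A single step has size $O(\sigma)$. An exit requires crossing a strip, and hence a deviation of at least $\delta/2-O(\sigma)$ over some time interval. By Markov's inequality, $\Pr(\tau<\infty)=O(\sigma)$, which is below $1/2$ for small $\sigma$.

On $\{\tau=\infty\}$, both (H2) and (H3) hold. By (11) and martingale convergence,
$$(1-\theta_{n+1})^2\le(1-\theta_n)^2-\tfrac29c_n(1-\theta_n)+\xi_n.$$
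Lemma 5.2 gives $\theta_n\to1$.

**Assumption 4 on every path.** For each finite sample history, $(e^T\Phi_n)^2$ is a real analytic function of $\sigma\in\mathbb R$ that vanishes at $\sigma=0$. It therefore equals $3$ for only countably many $\sigma$. There are countably many finite histories, so we may choose $\sigma$ outside all these exceptional sets. ∎

*Remark 6.2.* Keeping PBB's printed sign in the definition of $\mathcal K^2$ does not rescue the statement. Change $\beta(3)$ to $+1$. Then $\rho=3m$ and the printed set is $\{1\}$. The same proof gives $\theta_n\to0$ with probability at least $1/2$.

## 7. CONCLUDING REMARKS

Once each simulated transition carries its own cost, convergence of the critic reduces to inequality (8). Stability and convergence of the actor each follow from one further inequality and a crossing argument. The step sizes need not be monotone, and the policy gradient need not be Lipschitz.

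The theorem remains conditional on (H2) and (H3), as the original argument is. We have not proved that the simulation noise steers the features away from traps, nor decided whether (H4) can be dropped. PBB state no separate theorem for their discounted algorithm, and we have not analyzed it.
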